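\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A.\arabic{lemma}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\av}[1]{\langle#1\rangle}
\newcommand{\one}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{\bf Exactly Unbiased Estimation of a Structural Break Point in Gaussian Models\\ with Known Break Sign and Variance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Standard estimators of a structural break point are badly biased when the break is small. This paper shows that the bias can be removed completely when the sign of the break is known. For a mean shift with i.i.d.\ Gaussian errors of known variance, an explicit correction to the signed version of Baek's (2018) weighted estimator is exactly unbiased at every sample size, break date and break magnitude. In the Gaussian in-fill experiment, with any number of breaking coefficients, one known sign and a break point bounded away from the ends, a second estimator is exactly unbiased and has the efficient large-break limit distribution. Unbiasedness forces infinite variance. In the same experiment without a known sign, no unbiased estimator exists, but for each $\gamma<1/2$ a bounded efficient estimator has bias of order $e^{-\gamma\lambda}$, where $\lambda$ is the noncentrality parameter. No estimator with finite variance reaches $\gamma=1/2$. Feasible versions have these distributions in the limit in linear regressions with small breaks. For several Gaussian mean shifts with known signs and variance, unbiased dating is possible if and only if the sequence of signs changes at most once.
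\end{abstract}

\newpage

\section{Introduction}

Economists often know the direction of a structural change better than its timing. A productivity slowdown lowers growth by definition, and the debate is over when it began. Such changes can matter a great deal economically while being comparable in size to sampling error. In that range, estimates of the break point (the break date as a fraction of the sample) are systematically displaced from the truth.

The classical theory of Hinkley (1970), Ibragimov and Has'minskii (1981) and Bai (1997) concerns breaks that are large relative to $T^{-1/2}$, where $T$ is the sample size. For a Gaussian mean shift it gives a symmetric limit distribution for the least-squares (LS) estimator. Elliott and M\"uller (2007) argue that breaks of order $T^{-1/2}$ describe many applications better. Jiang, Wang and Yu (2018) show that the LS estimator is then asymmetric, tri-modal and biased, and they reduce the bias by indirect inference. Casini and Perron (2021) improve on LS with Laplace-type estimators. Baek (2018) multiplies the LS objective by a weight that vanishes at the ends of the sample. In the reported simulations this lowers the root mean squared error, but it usually raises the bias. With $T=100$, a break point of $0.15$ and a shift of $4T^{-1/2}$ standard deviations, Table 1 of that paper gives a bias of $0.27$ for the weighted estimator and $0.23$ for LS.

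This work leaves open whether the bias belongs to these estimators or to the problem itself. To my knowledge, no exactly unbiased estimator of the break point has been available when the break magnitude is unknown. This paper constructs such estimators in Gaussian models with known variance, and determines what they require and what they cost.

The first result rests on an exact identity for Baek's estimator, with the sign of the break imposed. In the in-fill experiment, its bias equals the expected time that the cumulative sum (CUSUM) process spends on the wrong side of zero after the break, minus the same quantity before the break. Although this expression involves the unknown break point, it has an unbiased estimator in closed form. The corrected estimator needs no trimming and no tuning. It is exactly unbiased in finite samples for a Gaussian mean shift of known sign, and it retains the LS rate of convergence at interior break points (Theorem \ref{thm:main}).

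The second result is that unbiasedness costs nothing in the large-break limit distribution. In the in-fill experiment with any number of breaking coefficients, one known sign and a break point bounded away from the ends, I construct an exactly unbiased estimator with the efficient limit law. That law has variance $16\zeta(3)\approx19.23$, against $26$ for LS. When no sign is known, the same construction gives bounded efficient estimators whose bias is a multiple of $e^{-\gamma\lambda}$, where $\lambda$ is the noncentrality parameter of the Chow test at the true date and $\gamma<1/2$ is arbitrary (Theorem \ref{thm:eff}).

The remaining results mark the limits. Exact unbiasedness needs a sign restriction and a known error variance. It also forces the estimator to have infinite variance, and hence sometimes to leave the unit interval. Without a known sign, the exponent $1/2$ cannot be reached by any estimator with a moment of order above one (Theorem \ref{thm:lower}). For several Gaussian mean shifts of known signs, the dates can be estimated without bias exactly when the signs change at most once (Theorem \ref{thm:multi}).

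The idea that a sign restriction can restore unbiasedness under weak identification is due to Andrews and Armstrong (2017). They treat instrumental variables, using the unbiased estimator of the reciprocal of a normal mean in Voinov and Nikulin (1993). Hirano and Porter (2015) prove impossibility in that model without the restriction, and M\"uller and Wang (2019) compute nearly unbiased estimators in other nonstandard problems. A break point can also be written as a ratio of two normal means. However, the error of that ratio is of the order of the inverse break magnitude, whereas a good break point estimator attains the inverse \emph{square}. The task here is to remove the bias of a nonregular functional of the whole sample path while keeping its accuracy.

Section \ref{sec:mean} develops the estimator for a mean shift. Section \ref{sec:reg} turns to regressions, Section \ref{sec:infill} to efficiency and lower bounds, and Section \ref{sec:multi} to multiple breaks. Section \ref{sec:conc} concludes. The Appendix contains the proofs.

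\section{Unbiased Break Point Estimator}\label{sec:mean}

Consider the model
\begin{equation}\label{eq:mean}
y_t=\mu+\delta\one\{t>k_0\}+\varepsilon_t,\qquad \varepsilon_t\overset{i.i.d.}{\sim}N(0,\sigma^2),\qquad t=1,\dots,T,
\end{equation}
where $\sigma$ is known and $\mu$, $\delta$ and $k_0\in\{1,\dots,T-1\}$ are unknown. A known sign is normalized to $\delta>0$. Define the CUSUM process on the grid by $S(k/T)=(\sigma\sqrt T)^{-1}\sum_{t>k}(y_t-\bar y)$. Baek's estimator, with the representative weight $(\rho(1-\rho))^{1/2}$, maximizes $|S(k/T)|$.

Join consecutive grid values by independent simulated Brownian bridges. The mean of $S$ is linear between grid points, so the resulting path has exactly the law of
\begin{equation}\label{eq:exp}
S(s)=B(s)+d\,(\min\{s,\rho_0\}-s\rho_0),\qquad s\in[0,1],
\end{equation}
where $B$ is a standard Brownian bridge, $\rho_0=k_0/T$ and $d=\sqrt T\delta/\sigma$. I call (\ref{eq:exp}), with $\rho_0$ ranging over $(0,1)$, the \emph{in-fill experiment}. Any estimator in this experiment is therefore also a finite sample estimator. Averaging it over the simulated bridges removes the randomization, preserves its mean, and does not increase any convex risk.

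Let $V(s)=S(s)/\sqrt{s(1-s)}$, so that $V(s)^2$ is the LS objective. Then $V(s)$ is normal with unit variance and mean
\begin{equation}\label{eq:theta}
\theta(s)=\begin{cases}d(1-\rho_0)\sqrt{s/(1-s)}&\text{if }s\le\rho_0,\\ d\rho_0\sqrt{(1-s)/s}&\text{if }s>\rho_0.\end{cases}
\end{equation}
The signed version of Baek's estimator is $\hat\rho=\argmax_{s\in[0,1]}S(s)$. Write $\Phi$ and $\phi$ for the standard normal distribution function and density. The proposed estimator is
\begin{equation}\label{eq:U}
\hat\rho_U=\hat\rho+2\int_0^1(1-2s)\,\Psi(V(s))\,ds,\qquad
\Psi(z)=\int_0^{\max\{-z,0\}}\frac{\Phi(u)-1/2}{\phi(u)}\,du.
\end{equation}
The correction uses only those candidate dates at which the estimated shift has the wrong sign. Wrong signs late in the sample move the estimate earlier, and wrong signs early in the sample move it later.

\begin{theorem}\label{thm:main}
In experiment (\ref{eq:exp}), let $\rho_0\in(0,1)$ and $d>0$.
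\begin{enumerate}[(i)]
\item The bias of $\hat\rho$ is
\[
E\hat\rho-\rho_0=\int_{\rho_0}^1\Phi(-\theta(s))\,ds-\int_0^{\rho_0}\Phi(-\theta(s))\,ds.
\]
\item The estimator (\ref{eq:U}) satisfies
\[
E\hat\rho_U=\rho_0,\qquad E|\hat\rho_U-\rho_0|\le\frac1{d^2}\left(\frac1{\rho_0^2}+\frac1{(1-\rho_0)^2}\right).
\]
\end{enumerate}
Consequently, in model (\ref{eq:mean}) with known $\sigma$, the statistic $\hat k_U=T\,E[\hat\rho_U\mid y_1,\dots,y_T]$ satisfies, for all $T\ge2$, $k_0$, $\mu$ and $\delta>0$,
\begin{equation}\label{eq:finite}
E\hat k_U=k_0,\qquad E|\hat k_U-k_0|\le\frac{\sigma^2}{\delta^2}\left(\frac1{\rho_0^2}+\frac1{(1-\rho_0)^2}\right).
\end{equation}
\end{theorem}

Appendix A gives the proof. By part (i) and dominated convergence, $d^2(E\hat\rho-\rho_0)\to\frac12(\rho_0^{-2}-(1-\rho_0)^{-2})$ as $d\to\infty$. Unless $\rho_0=1/2$, the bias of the weighted estimator thus has the same order as its error, even for large breaks. The order $d^{-2}$ in part (ii) is minimax optimal in (\ref{eq:exp}) as $d\to\infty$, because the Kullback--Leibler divergence between break points $\rho_0$ and $\rho_0+d^{-2}$ is at most $1/2$.

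\section{Partial Break with Multiple Regressors}\label{sec:reg}

Now consider the regression studied by Bai (1997) and Baek (2018),
\begin{equation}\label{eq:reg}
y_t=x_t'\beta+z_t'\delta_T\one\{t>k_0\}+\varepsilon_t,
\end{equation}
where $z_t=R'x_t$ has dimension $q$ and $R$ is a known matrix of full column rank. Stack the data in $Y$ and $X$, and let $Z_k=(0,\dots,0,z_{k+1},\dots,z_T)'$ and $M=I-X(X'X)^{-1}X'$. With one breaking coefficient, the finite sample result carries over.

\begin{corollary}\label{cor:exact}
In (\ref{eq:reg}), let $q=1$ and $\delta_T=\delta>0$. Suppose the regressors are fixed, $z_t\ne0$ for all $t$, and the errors are i.i.d.\ $N(0,\sigma^2)$ with $\sigma$ known. Suppose $n\le k_0<T$ for a known $n$ such that the matrix $X_1$ of the first $n$ rows of $X$ has full column rank. Let $\kappa$ be the largest eigenvalue of $(X_1'X_1)^{-1}X'X$. Then there is an estimator satisfying (\ref{eq:finite}) with $\sigma$ replaced by $\bar\sigma=\sigma(1+\sqrt\kappa)/\min_t|z_t|$.
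\end{corollary}

For a break in the intercept with $\kappa$ bounded, this is the LS rate. For $q\ge2$, one sign restriction cannot in general give an exact result, because dates $t-1$ and $t$ are observationally equivalent when $z_t'\delta_T=0$. This difficulty disappears in the small-break limit, as does the need for normal errors and a known variance.

\begin{assumption}\label{A:trim}
$\rho_0\in[\alpha,1-\alpha]$ for a known $\alpha\in(0,1/2)$.
\end{assumption}

\begin{assumption}\label{A:reg}
$k_0=[\rho_0T]$ and $\delta_T=d_0/\sqrt T$ for fixed $\rho_0\in(0,1)$ and $d_0\in\R^q$. In addition:
\begin{enumerate}[(i)]
\item $T^{-1}\sum_{t\le sT}x_tx_t'\to_p s\Sigma_x$ uniformly in $s\in[0,1]$, with $\Sigma_x$ nonrandom and positive definite;
\item $T^{-1/2}\sum_{t\le sT}z_t\varepsilon_t$ converges weakly to a Brownian motion with positive definite covariance matrix $\Xi$, and $T^{-1/2}\sum_{t\le T}x_t\varepsilon_t=O_p(1)$;
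\item an estimator $\hat\Xi\to_p\Xi$ is available.
\end{enumerate}
\end{assumption}

Let $\Sigma_z=R'\Sigma_xR$, and let $\Gamma$ be the lower triangular Cholesky factor of $\Sigma_z^{-1}\Xi\Sigma_z^{-1}$. With $\hat\Sigma_z=T^{-1}\sum z_tz_t'$ and the corresponding $\hat\Gamma$, set
\[
S_T(k/T)=\hat\Gamma^{-1}\hat\Sigma_z^{-1}T^{-1/2}Z_k'MY,
\]
and interpolate linearly.

\begin{proposition}\label{prop:limit}
Under Assumption \ref{A:reg}, $S_T$ converges weakly to the process (\ref{eq:exp}), where $B$ is a $q$-dimensional standard Brownian bridge and $d=\Gamma^{-1}d_0$.
\end{proposition}

This is essentially the limit behind Theorem 3 of Baek (2018). Because $\Gamma$ is triangular, the first coordinate $d_1$ of $d$ has the sign of the first coordinate of $d_0$. After reparametrization, a known sign for any one linear combination of $\delta_T$ becomes the restriction $d_1>0$.

\section{In-fill Efficiency and Lower Bounds}\label{sec:infill}

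In this section $S$, $V$, $d$ and $\theta(s)$ are $q$-dimensional. Write $\theta_0=\theta(\rho_0)$ and
\[
\lambda=\norm{\theta_0}^2=\rho_0(1-\rho_0)\norm d^2.
\]
Let $P_0$ and $E_0$ refer to $d=0$. The likelihood ratio with respect to $P_0$ is
\begin{equation}\label{eq:LR}
L_{\rho_0,d}=\exp\{\theta_0'V(\rho_0)-\lambda/2\}.
\end{equation}

\subsection{Efficient estimators}

The benchmark for large breaks is
\[
\xi=\int_{\R}x\,e^{W(x)-|x|/2}dx\Big/\int_{\R}e^{W(x)-|x|/2}dx,
\]
where $W$ is a two-sided standard Brownian motion. For the location of a jump of known size in white noise, Ibragimov and Has'minskii (1981, Chapter VII) show that any estimators $U$ satisfy
\begin{equation}\label{eq:IH}
\liminf_{\norm d\to\infty}\ \sup_{\rho_0\in[\alpha,1-\alpha]}\norm d^4E(U-\rho_0)^2\ge E\xi^2.
\end{equation}
The bound applies to (\ref{eq:exp}), which for known $d$ can be generated from that scalar experiment. Rubin and Song (1995) show that $E\xi^2=16\zeta(3)$. The LS limit, $\argmax_x\{W(x)-|x|/2\}$, has variance 26.

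I start from a Laplace-type estimator, of the kind considered by Casini and Perron (2021):
\[
\hat\rho_B=\int_0^1s\,e^{\norm{V(s)}^2/2}ds\Big/\int_0^1e^{\norm{V(s)}^2/2}ds.
\]
It is convenient to use logistic time. Let $g(\tau)=e^\tau/(1+e^\tau)$, write $V_\tau=V(g(\tau))$, and define $\tau_0$ and $a$ by $g(\tau_0)=\rho_0$ and $g(a)=1-\alpha$. The conditional bias
\[
b(\tau,z)=E_0[\hat\rho_B-g(\tau)\mid V_\tau=z]
\]
involves no unknown parameter, and depends on $z$ only through $\norm z$. For $\gamma\in(0,1/2)$ put
\[
\eta_\gamma(z)=(1-2\gamma)^{-q/2}\exp\{-\gamma\norm z^2/(1-2\gamma)\}.
\]
With $N\sim N(0,I_q)$, this function satisfies $E\eta_\gamma(\theta+N)=e^{-\gamma\norm\theta^2}$. Given a smooth function $\gamma:[-a,a]\to(0,1/2)$, let
\[
f(\tau,z)=b(\tau,z)-(\tfrac12-g(\tau))\,\eta_{\gamma(\tau)}(z).
\]
Define two operators acting on functions of $z$. The first is $\mathcal Lh=z'\nabla h-\tr\nabla^2h$. The second applies to radial $h$, viewed as a function of the radius:
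\[
\mathcal Gh(z)=\int_{\norm z}^\infty\frac1{\chi(x)}\int_x^\infty h(y)\chi(y)\,dy\,dx,\qquad\chi(x)=x^{q-1}e^{-x^2/2}.
\]
With dots denoting derivatives in $\tau$, the bias correction is
\begin{equation}\label{eq:C}
\mathcal C_\gamma=\int_{-a}^a\big(\tfrac14\mathcal Lf+\mathcal G\ddot f\,\big)(\tau,V_\tau)\,d\tau
+\big(\tfrac12f+\mathcal G\dot f\,\big)(-a,V_{-a})+\big(\tfrac12f-\mathcal G\dot f\,\big)(a,V_a).
\end{equation}
The mean of the integrand is an exact derivative on each side of $\tau_0$. The mean of $\mathcal C_\gamma$ therefore telescopes to $Ef(\tau_0,V_{\tau_0})$, wherever $\tau_0$ lies in $[-a,a]$.

For constant $\gamma$, define $\hat\rho_\gamma=\hat\rho_B-\mathcal C_\gamma$. This estimator uses no sign restriction. When $d_1>0$ is known, the remaining bias can be removed as well. Let $\gamma_*(\tau)=\alpha/(8g'(\tau))$, which lies in $(0,1/4)$, and let
\[
A_+=\frac{S(\alpha)+S(1-\alpha)}{\sqrt{2\alpha}},\qquad A_-=\frac{S_1(1-\alpha)-S_1(\alpha)}{2\sqrt{2\alpha}},
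\]
where $S_1$ is the first coordinate of $S$. Define
\begin{equation}\label{eq:E}
\hat\rho_E=\hat\rho_B-\mathcal C_{\gamma_*}+A_-\,\psi(A_+),\qquad
\psi(z)=\frac1{\phi(z_1)}\int_{z_1}^\infty\eta_{1/4}(y,z_2,\dots,z_q)\phi(y)\,dy.
\end{equation}
The last term adapts the product construction of Andrews and Armstrong (2017).

\begin{theorem}\label{thm:eff}
Consider experiment (\ref{eq:exp}) with $q\ge1$ under Assumption \ref{A:trim}. The constants $C$ below do not depend on $(\rho_0,d)$.
\begin{enumerate}[(i)]
\item For each $\gamma\in(0,1/2)$, the estimator $\hat\rho_\gamma$ is bounded. For all $d\in\R^q$ and $p\ge1$,
\[
E\hat\rho_\gamma-\rho_0=(\tfrac12-\rho_0)\,e^{-\gamma\lambda},\qquad
(E|\hat\rho_\gamma-\hat\rho_B|^p)^{1/p}\le C(1+\norm d)^{-4}.
\]
\item For all $d$ with $d_1>0$,
\[
E\hat\rho_E=\rho_0,\qquad E|\hat\rho_E-\hat\rho_B|\le C(1+\norm d)^{-4}+Cd_1^{-1}e^{-\alpha\norm d^2/8}.
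\]
\item Along any parameter sequence with $\norm d\to\infty$, we have $\norm d^2(\hat\rho_\gamma-\rho_0)\to_d\xi$, with convergence of all moments. If $d_1$ is also positive and bounded away from zero, then $\norm d^2(\hat\rho_E-\rho_0)\to_d\xi$, with convergence of the first absolute moment.
\end{enumerate}
\end{theorem}

The proof is in Appendix B. Thus $\hat\rho_\gamma$ attains the bound (\ref{eq:IH}), and $\hat\rho_E$ is efficient in the sense of having the same limit distribution.

To use these estimators in regression (\ref{eq:reg}), keep $S_T$ on $[\alpha,1-\alpha]$ and connect its two end values to zero at $s=0$ and $s=1$ by independent simulated Brownian bridges. Evaluate $\hat\rho_\gamma$ and $\hat\rho_E$ on the completed path, and $\hat\rho_U$ on its first coordinate.

\begin{corollary}\label{cor:feasible}
Under Assumptions \ref{A:trim} and \ref{A:reg}, these feasible estimators converge in distribution to their counterparts in experiment (\ref{eq:exp}). If the first coordinate of $d_0$ is positive, the limit distributions of the feasible $\hat\rho_U$ and $\hat\rho_E$ have mean $\rho_0$.
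\end{corollary}

For $\hat\rho_U$ and $\hat\rho_E$ this is a statement about the mean of the limit distribution, as in Andrews and Armstrong (2017). For the bounded estimator $\hat\rho_\gamma$, the finite sample mean converges as well.

\subsection{Limits to bias removal}

The next theorem shows that the restrictions and heavy tails above cannot be avoided, and that the range of $\gamma$ in Theorem \ref{thm:eff} cannot be extended.

\begin{theorem}\label{thm:lower}
Let $U$ be an estimator in experiment (\ref{eq:exp}), and let $\mathbf e\in\R^q$ be a unit vector.
\begin{enumerate}[(i)]
\item Suppose $U$ is unbiased at two distinct break points for all $d=c\mathbf e$ with $c>0$. Then $E|U|^p=\infty$ for every $p>1$ at every parameter value. At those two break points, $E|U|=\infty$ whenever $d=c\mathbf e$ with $c<0$.
\item Suppose $E|U|^p<\infty$ for some $p>1$ at some parameter value. Then for every $\rho_0\in(0,1)$, with at most one exception,
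\[
\limsup_{d=c\mathbf e,\ |c|\to\infty}e^{\lambda/2}\,|EU-\rho_0|=\infty.
\]
\end{enumerate}
Moreover, in model (\ref{eq:mean}) no estimator is unbiased at two break dates, for all $\delta>0$, under two different values of $\sigma$.
\end{theorem}

Part (i) parallels results of Hirano and Porter (2015) and Andrews and Armstrong (2017). Part (ii) uses the argument behind Hardy's (1933) uncertainty principle.

\section{Multiple Breaks}\label{sec:multi}

Baek (2018) leaves multiple breaks for future work. For unbiased estimation, knowing every sign is no longer always enough. Consider
\begin{equation}\label{eq:multi}
y_t=\mu+\sum_{j=1}^m\delta_j\one\{t>k_j\}+\varepsilon_t,\qquad\varepsilon_t\overset{i.i.d.}{\sim}N(0,\sigma^2),
\end{equation}
with $1\le k_1<\dots<k_m\le T-1$.

\begin{theorem}\label{thm:multi}
In model (\ref{eq:multi}), let $T\ge m+2$. Suppose that $m$, $\sigma$ and the signs of the nonzero shifts $\delta_1,\dots,\delta_m$ are known, and that the parameters are otherwise unrestricted. An unbiased estimator of $(k_1,\dots,k_m)$ exists if and only if the sequence $\sgn\delta_1,\dots,\sgn\delta_m$ changes at most once.
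\end{theorem}

The start and end of one recession can thus be dated without bias, but the dates of a fall, a recovery and a second fall cannot all be. The proof, in Appendix C, is constructive. I make no claim about the accuracy of that estimator.

\section{Conclusion}\label{sec:conc}

For a single Gaussian mean shift with known variance, knowing the direction of the break makes exactly unbiased dating possible, however small the break. In the in-fill experiment with an interior break point, this is compatible with the efficient large-break limit distribution, at the price of infinite variance. A researcher who requires finite variance, or who does not know the direction, can instead use a bounded efficient estimator with exponentially small bias.

The results are theoretical. They do not rank these estimators against LS or the weighted estimator by risk at small breaks, where shrinkage toward the center can be valuable. For general regressions they cover only the small-break limit. Efficient unbiased estimation of several break dates remains open.

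\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Andrews, I. and T. B. Armstrong (2017). Unbiased instrumental variables estimation under known first-stage sign. \emph{Quantitative Economics} 8, 479--503.

Baek, Y. (2018). Estimation of a structural break point in linear regression models. arXiv:1811.03720.

Bai, J. (1997). Estimation of a change point in multiple regression models. \emph{Review of Economics and Statistics} 79, 551--563.

Casini, A. and P. Perron (2021). Continuous record Laplace-based inference about the break date in structural change models. \emph{Journal of Econometrics} 224, 3--21.

Elliott, G. and U. K. M\"uller (2007). Confidence sets for the date of a single break in linear time series regressions. \emph{Journal of Econometrics} 141, 1196--1218.

Feller, W. (1971). \emph{An Introduction to Probability Theory and Its Applications}, Vol.\ II, 2nd ed. Wiley.

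Hardy, G. H. (1933). A theorem concerning Fourier transforms. \emph{Journal of the London Mathematical Society} 8, 227--231.

Hinkley, D. V. (1970). Inference about the change-point in a sequence of random variables. \emph{Biometrika} 57, 1--17.

Hirano, K. and J. R. Porter (2015). Location properties of point estimators in linear instrumental variables and related models. \emph{Econometric Reviews} 34, 720--733.

Ibragimov, I. A. and R. Z. Has'minskii (1981). \emph{Statistical Estimation: Asymptotic Theory}. Springer.

Jiang, L., X. Wang and J. Yu (2018). New distribution theory for the estimation of structural break point in mean. \emph{Journal of Econometrics} 205, 156--176.

M\"uller, U. K. and Y. Wang (2019). Nearly weighted risk minimal unbiased estimation. \emph{Journal of Econometrics} 209, 18--34.

Rubin, H. and K.-S. Song (1995). Exact computation of the asymptotic efficiency of maximum likelihood estimators of a discontinuous signal in a Gaussian white noise. \emph{Annals of Statistics} 23, 732--739.

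Voinov, V. G. and M. S. Nikulin (1993). \emph{Unbiased Estimators and Their Applications}, Vol.\ 1. Kluwer.
\par\endgroup

\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\section*{Appendix A}

\noindent\textbf{Proof of Theorem \ref{thm:main}}
\begin{proof}
(i) Condition on $S(\rho_0)=x$. The paths $S(s)$, $0\le s\le\rho_0$, and $S(1-s)$, $0\le s\le1-\rho_0$, are then independent Brownian bridges from $0$ to $x$, of lengths $l_-=\rho_0$ and $l_+=1-\rho_0$. Let $H_\mp$ be their maxima. Let $D_\mp$ be the distances from $\rho_0$ to the corresponding maximizers of $S$, which are almost surely unique. The maxima have continuous distributions on $(x_+,\infty)$, where $x_+=\max\{x,0\}$. Hence
\begin{equation}\label{eq:split}
\hat\rho-\rho_0=D_+-D_-+D_-\one\{H_-<H_+\}-D_+\one\{H_+<H_-\}.
\end{equation}

I first show that the last two terms cancel in expectation. Take either bridge and drop the subscript. Adding $c(l-s)$ to it gives a bridge from $cl$ to $x$. By the reflection principle, its maximum $H(c)$ satisfies
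\[
P(H(c)>h)=\exp\{-2(h-cl)(h-x)/l\},\qquad h>\max\{cl,x\}.
\]
The function $c\mapsto H(c)$ is Lipschitz with constant $l$. Its derivative at zero is $D$, because the maximizer is unique. For continuous $\varphi$ with compact support in $(x_+,\infty)$, differentiate the identity $E\int_{-\infty}^{H(c)}\varphi=\int\varphi(h)P(H(c)>h)\,dh$ at $c=0$. This gives
\[
E[D\varphi(H)]=\int_{x_+}^\infty\varphi(h)\,2(h-x)\,e^{-2h(h-x)/l}\,dh.
\]
Being an identity between measures, it extends to all nonnegative measurable $\varphi$. By independence,
\[
E[D_-\one\{H_-<H_+\}]=\int_{x_+}^\infty2(h-x)\exp\{-2h(h-x)(l_-^{-1}+l_+^{-1})\}\,dh.
\]
The right side is symmetric in the two bridges, so the cancellation follows.

Next I use Sparre Andersen's equivalence principle (Feller 1971, Section XII.8). For partial sums of exchangeable increments, the index of the first maximum has the same law as the number of positive partial sums. Apply it to a bridge on an equally spaced grid and refine the grid. The maximizer is unique and the zero set has measure zero, so $l-D$ has the law of the time spent above zero. Thus $D$ has the law of the time spent below zero. Removing the conditioning,
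\begin{equation}\label{eq:D}
ED_-=\int_0^{\rho_0}\Phi(-\theta(s))\,ds,\qquad ED_+=\int_{\rho_0}^1\Phi(-\theta(s))\,ds.
\end{equation}
With (\ref{eq:split}), this proves (i).

(ii) For $\theta>0$ let $G(\theta)=E\Psi(\theta+N)$, with $N$ standard normal. By Tonelli's theorem and integration by parts,
\begin{align*}
G(\theta)&=\int_0^\infty\frac{\Phi(u)-1/2}{\phi(u)}\int_\theta^\infty\phi(u+x)\,dx\,du\\
&=\int_\theta^\infty\int_0^\infty(\Phi(u)-\tfrac12)\,e^{-ux-x^2/2}\,du\,dx=\int_\theta^\infty\frac{\Phi(-x)}x\,dx.
\end{align*}
In particular, $G$ is decreasing and $0\le G(\theta)\le C+|\log\theta|$. Since $\Psi\ge0$, the correction in (\ref{eq:U}) is integrable, and $s(1-s)G(\theta(s))$ vanishes at both ends of $(0,1)$. By (\ref{eq:theta}), for $s\ne\rho_0$,
\[
\frac{d}{ds}\log\theta(s)=\frac{\sgn(\rho_0-s)}{2s(1-s)},\qquad\text{so}\qquad
2s(1-s)\frac d{ds}G(\theta(s))=\sgn(s-\rho_0)\,\Phi(-\theta(s)).
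\]
Part (i) and another integration by parts give
\[
E\hat\rho-\rho_0=-2\int_0^1(1-2s)\,G(\theta(s))\,ds.
\]
This is minus the mean of the correction, so $E\hat\rho_U=\rho_0$.

For the error bound, $|\hat\rho-\rho_0|\le D_-+D_+$ and (\ref{eq:D}) imply
\[
E|\hat\rho_U-\rho_0|\le\int_0^1\{\Phi(-\theta(s))+2G(\theta(s))\}\,ds.
\]
We have $\theta(s)\ge d(1-\rho_0)\sqrt s$ to the left of $\rho_0$, and $\theta(s)\ge d\rho_0\sqrt{1-s}$ to the right. For any $c>0$,
\[
\int_0^\infty\{\Phi(-c\sqrt s)+2G(c\sqrt s)\}\,ds=\frac4{c^2}\int_0^\infty x\,\Phi(-x)\,dx=\frac1{c^2}.
\]
This proves (ii). The law of the interpolated path given the data involves no unknown parameter, so $\hat k_U$ is a statistic. Iterated expectations and Jensen's inequality give (\ref{eq:finite}).
\end{proof}

\noindent\textbf{Proof of Corollary \ref{cor:exact}}
\begin{proof}
Let $\hat\beta$ be the LS estimator from the first $n$ observations, and put $\tilde y_t=(y_t-x_t'\hat\beta)/z_t$. The vector $\tilde y$ is Gaussian with means $\delta\one\{t>k_0\}$ and a known covariance matrix $\Sigma$. The matrix $X(X_1'X_1)^{-1}X_1'$ has operator norm $\sqrt\kappa$, so $\Sigma\le\bar\sigma^2I$. Adding an independent $N(0,\bar\sigma^2I-\Sigma)$ vector to $\tilde y$ produces model (\ref{eq:mean}) with variance $\bar\sigma^2$. Apply Theorem \ref{thm:main} and average over the added noise.
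\end{proof}

\noindent\textbf{Proof of Proposition \ref{prop:limit}}
\begin{proof}
Write $T^{-1/2}Z_k'MY=T^{-1}Z_k'MZ_{k_0}d_0+T^{-1/2}Z_k'M\varepsilon$, with $k=[sT]$. By Assumption \ref{A:reg}(i), uniformly in $s$,
\[
Z_k'X(X'X)^{-1}\to_p(1-s)R',\qquad T^{-1}Z_k'MZ_{k_0}\to_p(\min\{s,\rho_0\}-s\rho_0)\Sigma_z.
\]
If $B_1$ is the Brownian motion in Assumption \ref{A:reg}(ii), it follows that $T^{-1/2}Z_k'M\varepsilon$ converges weakly to $sB_1(1)-B_1(s)$. Multiplying by $\hat\Gamma^{-1}\hat\Sigma_z^{-1}$ gives the result.
\end{proof}

\section*{Appendix B}

Throughout, $\tau\in[-a,a]$. Constants may change from line to line and do not depend on $\tau$, $z$, $u$ or $\omega$.

In logistic time, $V_\tau$ is its mean $\theta_0e^{-|\tau-\tau_0|/2}$ plus a stationary Ornstein--Uhlenbeck process with covariance $e^{-|\tau-\tau'|/2}I_q$. Suppose the break point is $g(\tau)$, and condition on $V_\tau=z$. Then, for every $d$,
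\[
V_{\tau+u}=ze^{-|u|/2}+\tilde V(u).
\]
Here $\tilde V$ is a centered Gaussian process whose law is free of $(\tau,z,d)$ and is invariant under rotations and under $u\mapsto-u$. Put $v=1-e^{-|u|}$ and $\tilde B(u)=e^{-|u|/2}\tilde V(u)$. A comparison of covariances shows that the two halves of $\tilde B$, as functions of $v$, are independent standard Brownian bridges. Define
\begin{gather*}
\Delta=g(\tau+u)-g(\tau),\qquad\pi=\log g'(\tau+u)-\log g'(\tau),\\
\ell=-\tfrac12\norm z^2v+z'\tilde B(u)+\tfrac12\norm{\tilde V(u)}^2.
\end{gather*}
Subscripts $e$ and $o$ denote even and odd parts in $u$. For $\omega\in[0,1]$, let $\av{\cdot}_\omega$ be the average over $u\in\R$ with density proportional to $\exp(\pi_e+\omega\pi_o+\ell)$. With this notation,
\[
\hat\rho_B-g(\tau)=\av\Delta_1,\qquad b(\tau,z)=E\av\Delta_1.
\]
For $j=0,1,2$,
\begin{equation}\label{eq:parts}
|\partial_\tau^j\Delta_o|+|\partial_\tau^j\pi_o|+|\partial_\tau^j(\pi_e+|u|)|\le Cv,\qquad|\partial_\tau^j\Delta_e|\le Cv^2.
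\end{equation}
For $|u|\le1$ this is Taylor's theorem. For $|u|>1$ it holds because $g$, $\log g'(x)+|x|$, and the derivatives of $g$ and $\log g'$ are bounded.

Finally, set $r=\max\{1,\norm z\}$, $w=r^2v$ and
\[
K=1+\sup_u\frac{r\norm{\tilde B(u)}}{(1+w)^{2/3}}+\sup_u\Big(\norm{\tilde V(u)}^2-\frac{|u|}2\Big).
\]

\begin{lemma}\label{lem:loc}
Each moment of $K$ is bounded uniformly in $r$. For each $k\ge1$, $\av{(1+w)^k}_\omega\le C_kK^{3k}$.
\end{lemma}

\begin{proof}
Write a bridge as $W(v)-vW(1)$, with $W$ a $q$-dimensional Brownian motion. Since $rv\le(1+w)^{2/3}$, the second term contributes at most $\norm{W(1)}$ to the first supremum. By scaling, the contribution of the first term is stochastically dominated by $\sup_{x\ge0}\norm{W(x)}/(1+x)^{2/3}$. The second supremum in $K$ is at most $(1+A^4)/2$, where $A=\sup_u\norm{\tilde V(u)}/(1+|u|)^{1/4}$. These Gaussian suprema are finite by the law of the iterated logarithm, and so have all moments by Fernique's theorem.

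Since $|\norm z^2v-w|\le1$, the bounds (\ref{eq:parts}) give
\[
\pi_e+\omega\pi_o+\ell\le C-w/2+K(1+w)^{2/3}+K/2-3|u|/4.
\]
In particular, the averages are well defined. For $|u|\le r^{-2}$ we have $w\le1$, and the same log weight is at least $-C-2K$. The normalizing integral is therefore at least $C^{-1}r^{-2}e^{-2K}$.

Choose a constant $C_0$ such that $w\ge C_0K^3$ implies $K(1+w)^{2/3}+5K/2\le w/4$. On that set the normalized density is at most $Cr^2e^{-w/4-3|u|/4}$. Because $w\ge r^2\min\{|u|,1\}/2$, the integral of this bound against $(1+w)^k$ is at most $C_k$. The set $w<C_0K^3$ contributes at most $(1+C_0K^3)^k$.
\end{proof}

\begin{lemma}\label{lem:bias}
For $i,j\in\{0,1,2\}$, the derivatives $\partial_\tau^j\nabla_z^ib$ exist, are continuous, and satisfy $\norm{\partial_\tau^j\nabla_z^ib(\tau,z)}\le Cr^{-4-i}$.
\end{lemma}

\begin{proof}
Reflecting $u$ shows that $E\av{\Delta_o}_0=0$. Differentiating $\av{\Delta_o}_\omega$ in $\omega$ then gives
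\begin{equation}\label{eq:sym}
b=E\av{\Delta_e}_1+\int_0^1E\big[\av{\Delta_o\pi_o}_\omega-\av{\Delta_o}_\omega\av{\pi_o}_\omega\big]\,d\omega.
\end{equation}
If $\Lambda$ denotes the log weight, any derivative in $\tau$ or $z$ obeys
\[
\partial\av h=\av{\partial h}+\av{h\,\partial\Lambda}-\av h\av{\partial\Lambda}.
\]
The first two $\tau$-derivatives of $\Lambda$ are bounded, and its mixed derivatives vanish. Moreover,
\[
\norm{\nabla_z\Lambda}=\norm{-zv+\tilde B(u)}\le2K(1+w)/r,\qquad\nabla_z^2\Lambda=-(w/r^2)I_q.
\]
We also have $\norm{\nabla_z\Lambda}\le\norm z+\sup_u\norm{\tilde B(u)}$. This bound justifies differentiating under all the integrals and gives continuity.

By (\ref{eq:parts}), each term obtained by differentiating (\ref{eq:sym}) contains either one factor bounded by $Cv^2$ or two factors bounded by $Cv$, and $v=w/r^2$. Each $z$-derivative supplies a further factor $r^{-1}$. Every term is thus at most $Cr^{-4-i}$ times a product of powers of $K$ and averages of powers of $1+w$. Lemma \ref{lem:loc} bounds the expectation of that product.
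\end{proof}

For a function $h$ on $\R^q$, write $\bar h(\theta)=Eh(\theta+N)$. Let $\mathcal D=\theta'\nabla_\theta$.

\begin{lemma}\label{lem:inv}
The three functions appearing in (\ref{eq:C}) are continuous and bounded by $Cr^{-4}$. For all $\tau_0\in[-a,a]$ and $d\in\R^q$, we have $E\mathcal C_\gamma=\bar f(\tau_0,\theta_0)$.
\end{lemma}

\begin{proof}
Let $h$ be continuous and radial, with $|h|\le Cr^{-4}$ and $Eh(N)=0$. The radial derivative of $H=\mathcal Gh$ is
\[
H'(x)=-\frac1{\chi(x)}\int_x^\infty h\chi=\frac1{\chi(x)}\int_0^xh\chi.
\]
The first form is $O(x^{-5})$ at infinity. The second shows that $H'(x)/x$ and $H''(x)$ both tend to $h(0)/q$ at zero. Hence $H$ is twice continuously differentiable on $\R^q$ with bounded derivatives, and $|H|\le Cr^{-4}$. The equation $(\chi H')'=h\chi$ says that $\mathcal LH=-h$.

For any function $F$ with two bounded continuous derivatives, Gaussian integration by parts gives $\overline{\mathcal LF}=\mathcal D\bar F$. Therefore
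\begin{equation}\label{eq:stein}
\overline{\mathcal Lf}=\mathcal D\bar f,\qquad\mathcal D\,\overline{\mathcal Gh}=-\bar h.
\end{equation}

Time reversal gives $E_0\hat\rho_B=1/2$, so $Ef(\tau,N)=0$ for every $\tau$. The function $f$ satisfies the bounds of Lemma \ref{lem:bias}. The preceding argument thus applies to $h=\dot f$ and $h=\ddot f$, which proves the first claim. By dominated convergence, $\partial_\tau$ commutes with $\mathcal G$ and with Gaussian averaging.

Put $\theta_\tau=\theta_0e^{-|\tau-\tau_0|/2}$ and $F_\pm=\frac12\bar f\pm\overline{\mathcal G\dot f}$. Along the curve $(\tau,\theta_\tau)$, the total derivative is $\partial_\tau+\mathcal D/2$ for $\tau<\tau_0$ and $\partial_\tau-\mathcal D/2$ for $\tau>\tau_0$. By (\ref{eq:stein}),
\[
(\partial_\tau+\tfrac12\mathcal D)F_+=\tfrac14\overline{\mathcal Lf}+\overline{\mathcal G\ddot f}=-(\partial_\tau-\tfrac12\mathcal D)F_-.
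\]
The middle expression, evaluated at $(\tau,\theta_\tau)$, is the mean of the integrand in (\ref{eq:C}). The two boundary terms have means $F_+(-a,\theta_{-a})$ and $F_-(a,\theta_a)$. Integrating on each side of $\tau_0$ gives
\[
E\mathcal C_\gamma=F_+(\tau_0,\theta_0)+F_-(\tau_0,\theta_0)=\bar f(\tau_0,\theta_0).\qedhere
\]
\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm:eff}}
\begin{proof}
(i) The conditional law of the path given $V_{\tau_0}$ does not depend on $d$, so $E\hat\rho_B-\rho_0=\bar b(\tau_0,\theta_0)$. For any smooth $\gamma(\cdot)$, Lemma \ref{lem:inv} shows that $\mathcal C_\gamma$ is bounded and that
\begin{equation}\label{eq:resid}
E(\hat\rho_B-\mathcal C_\gamma)-\rho_0=(\tfrac12-\rho_0)\,e^{-\gamma(\tau_0)\lambda}.
\end{equation}
The inequality $1+\norm\theta\le(1+\norm{\theta+N})(1+\norm N)$ implies
\begin{equation}\label{eq:neg}
E(1+\norm{\theta+N})^{-k}\le C_k(1+\norm\theta)^{-k}.
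\end{equation}
Also $\norm{\theta_\tau}\ge2\alpha^2\norm d$ on $[-a,a]$. Minkowski's inequality now gives $(E|\mathcal C_\gamma|^p)^{1/p}\le C(1+\norm d)^{-4}$.

(ii) Let $\nu=d\sqrt{\alpha/2}$. From (\ref{eq:exp}),
\[
A_+\sim N(\nu,I_q),\qquad A_-\sim N\big((\rho_0-\tfrac12)\nu_1,\ (1-2\alpha)/4\big).
\]
They are independent, because $S(\alpha)$ and $S(1-\alpha)$ have equal variances. For $\nu_1>0$,
\[
\int_{-\infty}^y\frac{\phi(x-\nu_1)}{\phi(x)}\,dx=\frac{\phi(y-\nu_1)}{\nu_1\phi(y)}.
\]
By Tonelli's theorem, $E\psi(A_+)=\bar\eta_{1/4}(\nu)/\nu_1=e^{-\alpha\norm d^2/8}/\nu_1$. Since $\psi\ge0$, it follows that
\[
E[A_-\psi(A_+)]=(\rho_0-\tfrac12)\,e^{-\alpha\norm d^2/8},\qquad
E|A_-\psi(A_+)|\le\tfrac12(1+\nu_1^{-1})\,e^{-\alpha\norm d^2/8}.
\]
Because $\gamma_*(\tau_0)\lambda=\alpha\norm d^2/8$, this term cancels (\ref{eq:resid}) exactly. The error bound follows from the bound on $\mathcal C_{\gamma_*}$ in (i).

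(iii) By (i) and (ii), it suffices to treat $\hat\rho_B$. Condition on $V_{\tau_0}=z$, let $r=\norm z\to\infty$, and substitute $u=x/r^2$. Uniformly on $|x|\le L$, we have $\pi\to0$ and $r^2\Delta/g'(\tau_0)\to x$. On the same interval $\ell$ converges weakly to $W(x)-|x|/2$, by Brownian scaling of $\tilde B$. The average of $r^2\Delta/g'(\tau_0)$, renormalized to $|x|\le L$, therefore converges in law to the version of $\xi$ with both integrals restricted to $[-L,L]$. That version tends to $\xi$ as $L\to\infty$.

For $r^2\ge L$, we have $w\ge L/2$ on $|x|>L$, and $|r^2\Delta|\le Cw\le C|x|$ everywhere. The restriction thus changes the average by at most
\[
C\av{w\one\{|x|>L\}}_1\le C\av{w^2}_1/L\le CK^6/L.
\]
Hence $r^2\av\Delta_1/g'(\tau_0)\to_d\xi$ along every sequence of $(\tau_0,z)$ with $\norm z\to\infty$. Since $\norm{V_{\tau_0}}^2/(g'(\tau_0)\norm d^2)\to_p1$, we obtain $\norm d^2(\hat\rho_B-\rho_0)\to_d\xi$.

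Finally, $|\av\Delta_1|\le CK^3/r^2$. By Lemma \ref{lem:loc} and (\ref{eq:neg}), every moment of $\norm d^2|\hat\rho_B-\rho_0|$ is bounded. This gives convergence of moments.
\end{proof}

\noindent\textbf{Proof of Corollary \ref{cor:feasible}}
\begin{proof}
The mean of $S$ is linear on $[0,\alpha]$ and on $[1-\alpha,1]$. Completing the restriction of $S$ to $[\alpha,1-\alpha]$ by independent bridges therefore reproduces its law.

Fix the simulated bridges, centered to vanish at both of their ends. As the retained path ranges over a bounded set, the law of the iterated logarithm bounds $e^{\norm{V(s)}^2/2}$ by a multiple of a power of $\log(1/(s(1-s)))$. Also $\Psi(z)\le Ce^{z^2/2}$. By dominated convergence, the integrals in $\hat\rho_B$ and $\hat\rho_U$ are continuous in the retained path. So are $\mathcal C_\gamma$ and $A_-\psi(A_+)$. The argmax is continuous at paths with a unique maximizer. Proposition \ref{prop:limit} and the continuous mapping theorem give the convergence, and Theorems \ref{thm:main} and \ref{thm:eff} give the means.
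\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm:lower}}
\begin{proof}
(i) Suppose $E_0|U|<\infty$, and let $\rho$ be either of the two break points. For $0<c\le1$, (\ref{eq:LR}) gives $L_{\rho,c\mathbf e}\le1+CL_{\rho,\mathbf e}$. Letting $c\downarrow0$, dominated convergence yields $E_0U=\rho$. This cannot hold for both break points, so $E_0|U|=\infty$.

At any parameter value, $E_0|U|=E[|U|/L]$, and $1/L$ has all moments. H\"older's inequality then forces $E|U|^p=\infty$ for $p>1$. Finally, $L_{\rho,d}+L_{\rho,-d}\ge2e^{-\lambda/2}$, so $U$ cannot be integrable under both $d$ and $-d$.

(ii) By H\"older's inequality, $U$ has a moment of order above one under $P_0$. Thus
\[
F(w)=E_0\big[(U-\rho_0)\exp\{w\,\mathbf e'V(\rho_0)\}\big]
\]
is entire in $w=x+iy$, and $|F(x+iy)|\le C_1e^{C_2x^2}$ for some $C_1,C_2>0$. For real $x$, the value $F(x)$ is $e^{\lambda/2}$ times the bias at $\theta_0=x\mathbf e$. If the stated limit superior is finite, we may enlarge $C_1$ so that $|F|\le C_1$ on the real axis.

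Fix $\epsilon>0$ and consider $F(w)e^{i\epsilon w^2}$ in the first quadrant. Its modulus is $|F(w)|e^{-2\epsilon xy}$. This is at most $C_1$ on the real axis and wherever $y\ge C_2x/(2\epsilon)$. The remaining sector has opening less than $\pi/2$, and the function has order at most two. The Phragm\'en--Lindel\"of theorem bounds it by $C_1$ there too. Letting $\epsilon\downarrow0$ bounds $F$ in the quadrant, and the other quadrants follow by symmetry.

By Liouville's theorem, $F$ is constant. Since $\mathbf e'V(\rho_0)$ has a density, the Riemann--Lebesgue lemma gives $F(iy)\to0$. Hence $F(0)=0$, that is, $\rho_0=E_0U$. At most one break point has this property.

For the last statement, fix $\mu$ and let $\sigma_1<\sigma_2$. The density of the data under $\delta=0$ and $\sigma_1$ is bounded by a multiple of any normal density with covariance $\sigma_2^2I$. An estimator that is integrable under $\sigma_2$ is therefore integrable under $\delta=0$ and $\sigma_1$. Letting $\delta\downarrow0$ at $\sigma_1$ gives the same contradiction as in (i).
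\end{proof}

\section*{Appendix C}

\noindent\textbf{Proof of Theorem \ref{thm:multi}}
\begin{proof}
Let $\nu\in\R^{T-1}$ be the vector of jumps, $\nu_k=E(y_{k+1}-y_k)$. Call $\nu$ admissible if it has exactly $m$ nonzero entries, with the prescribed signs in order.

\emph{Necessity.} Fix $\mu=0$ and let $U$ be unbiased. The model is an exponential family whose natural parameter is linear in $\nu$. If $U$ is integrable at both ends of a segment, it is integrable along the segment, and its mean is continuous there by dominated convergence.

Suppose the signs change at least twice. After negating the data if necessary, they contain a plus, then $l\ge1$ minuses, then a plus. Since $T-1\ge m+1$, we can reserve $l+3$ consecutive dates for these breaks and hold all other breaks fixed. On the reserved dates take the admissible vectors
\[
(1,-1,\dots,-1,1,0)\qquad\text{and}\qquad(0,1,-1,\dots,-1,1).
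\]
Then $U$ is integrable at their midpoint $\nu^*=(\frac12,0,-1,\dots,-1,0,\frac12)$, which has $l-1$ entries equal to $-1$. Replacing either zero of $\nu^*$ by $-\epsilon$ gives an admissible vector, and the two choices have different break dates. As $\epsilon\downarrow0$, both date vectors must equal the mean of $U$ at $\nu^*$. This is a contradiction.

\emph{Sufficiency.} After negating the data if necessary, the first $n\ge1$ signs are positive and the other $m-n$ are negative. It suffices to construct, for each set $J$ of $m$ dates, an unbiased estimator of the indicator that $J$ is the support of $\nu$. Multiplying by the dates in $J$ and summing over $J$ then estimates $(k_1,\dots,k_m)$.

Let $\varsigma_j$ be the sign that the pattern assigns to $j\in J$. The vector $D$ of first differences is $N(\nu,\Sigma)$ with $\Sigma$ known. The real polynomial $H(x)=E\prod_{j\in J}\varsigma_j(x_j+iG_j)$, where $G\sim N(0,\Sigma)$, satisfies $EH(D)=\prod_{j\in J}\varsigma_j\nu_j$. For $c\in\R^{T-1}$, define
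\[
I_c=\exp\{-c'D-c'\Sigma c/2\}\,H(D+\Sigma c).
\]
Exponential tilting shows that
\[
EI_c=e^{-c'\nu}\prod_{j\in J}\varsigma_j\nu_j,\qquad E|I_c|=e^{-c'\nu}E|H(D)|.
\]
Suppose we have a measurable map $c(u)$, $u\in(0,\infty)^J$, such that $c_j(u)=\varsigma_ju_j$ for $j\in J$ and
\begin{equation}\label{eq:conv}
\int e^{-c(u)'\nu}\,du<\infty\quad\text{for every admissible }\nu.
\end{equation}
Then $\int I_{c(u)}\,du$ is integrable. Its mean is one if $\nu$ has support $J$. Otherwise some $\nu_j$ with $j\in J$ vanishes, and its mean is zero. It remains to choose $c_k(u)$ for $k\notin J$.

If $n=m$, take $c_k(u)=\sum_ju_j$, and (\ref{eq:conv}) is immediate. Otherwise let $P$ be the first $n$ elements of $J$ and $Q$ the rest. Put $u_P=\sum_{j\in P}u_j$ and $u_Q=\sum_{j\in Q}u_j$. For $k\notin J$ set
\[
c_k(u)=\begin{cases}
(u_P+u_Q)^{T+1-k}&\text{if }k<\max P\quad\text{(left dates)},\\
u_P^{1-k/T}-u_Q^{k/T}&\text{if }\max P<k<\min Q\quad\text{(middle dates)},\\
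-(u_P+u_Q)^{k+1}&\text{if }k>\min Q\quad\text{(right dates)}.
\end{cases}
\]
Fix an admissible $\nu$. Below, $\epsilon$ and $C$ are positive constants depending on $\nu$.

Suppose $\nu$ has a jump at a left date. The earliest such jump is positive. Otherwise all $n$ positive jumps would precede it and lie in $P\setminus\{\max P\}$, which has only $n-1$ elements. That jump carries the highest power among the left dates, so the left dates contribute at least $\epsilon(u_P+u_Q)^2-C$ to $c(u)'\nu$. Symmetrically, the latest jump at a right date, if there is one, is negative, and the right dates contribute a bound of the same form. All other terms are $O(1+u_P+u_Q)$. Thus (\ref{eq:conv}) holds whenever $\nu$ has a jump at a left or right date.

In the remaining case, every jump in $P$ is positive and every jump in $Q$ is negative. With $k$ running over the middle dates,
\[
c(u)'\nu=\Big[\sum_{j\in P}|\nu_j|u_j+\sum_k\nu_ku_P^{1-k/T}\Big]+\Big[\sum_{j\in Q}|\nu_j|u_j-\sum_k\nu_ku_Q^{k/T}\Big].
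\]
If every date in $P$ carries a jump, the first bracket is at least $\epsilon u_P-C$. If not, some positive jump lies at a middle date. The earliest middle jump is then positive and carries the highest power of $u_P$. Either way, the first bracket is at least $\epsilon u_P^{1/T}-C$. By symmetry, the second is at least $\epsilon u_Q^{1/T}-C$. This proves (\ref{eq:conv}).
\end{proof}

\end{document}
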